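# Sensitivity Analysis for Optimal Control of Semilinear Parabolic Equations with a Vanishing Coercivity Constant

Claude

*Autonomous unpublished manuscript*

Control constrained problems for semilinear parabolic equations with an additive distributed control, a homogeneous Neumann condition and the control cost $\frac\gamma2\|u\|^2_{L^2}$ are studied as $\gamma\to0$. The parameters are a source term and a cost term linear in the state, both in $L^q$, $q>N/2+1$. In space dimensions $N=2,3$, for regular data and under a second order condition at $\gamma=0$, the adjoint state is shown to be locally Lipschitz in the maximum norm, uniformly for small $\gamma\ge0$. No structure of the active sets is assumed. It follows that the Bouligand differentials of the controls are $O(\gamma^{-1+1/s})$ in $L^s$, $2\le s\le\infty$. A linear-quadratic problem for the heat equation attains this order. For the same problem with $N\ge8$, both maximum norm estimates fail by a power of $\gamma$.

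*Keywords:* Parametric optimal control, semilinear parabolic equations, control constraints, Bouligand differentials, two-norm discrepancy, weighted positivity

*Mathematics Subject Classification:* 49K40, 49K20, 35B45

## 1. Introduction

The local behavior of solutions to control constrained parabolic problems is well understood when the Hessian of the Lagrangian dominates $\gamma\|v\|_{L^2}^2$, with a fixed $\gamma>0$, on suitable variations $v$ of the control. Lipschitz stability in $L^\infty$ was proved in [10, 16]. On this basis Malanowski [9] proved Bouligand differentiability in $L^s$, $s<\infty$; see [7] for refinements.

**Definition 1.1.** A map $\phi$ between normed spaces is *B-differentiable* at $h$ if $\phi(h+g)=\phi(h)+D_h\phi(h)g+o(\|g\|)$, where the *B-differential* $D_h\phi(h)g$ is positively homogeneous in $g$. ◊

These results do not say how their constants depend on $\gamma$. In applications $\gamma$ is the weight of the control cost, and it is small. We ask how large the B-differential can become as $\gamma\to0$.

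In $L^2$, an energy estimate shows that the variation of the state stays bounded and that of the control is $O(\gamma^{-1/2})$. Under second order conditions of the type introduced by Casas [1], the $L^2$ stability of the states persists at $\gamma=0$ (see [2, 3, 6]).

The maximum norm, which decides where the constraints can switch, is harder. The energy estimate bounds the variation $r$ of the adjoint state in $W^{2,1}_2$, and this space consists of bounded functions only if $N=1$. For $N=3$, it does not exclude a peak of height $\gamma^{-1/8}$ on a parabolic cylinder of radius $\gamma^{1/4}$. The usual bootstrap feeds $r$ back through $|v|\le|r|/\gamma$ and loses powers of $\gamma$. The $\gamma$-independent maximum norm estimates known to us rely on an $L^2\to L^\infty$ bound for the adjoint equation (cf. condition (22) in [4]), or restrict the switching set, or are only of Hölder type.

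We show that such peaks do not occur in the physical dimensions. For $N=2,3$, under **(A1)**–**(A4)** and **(AC₀)** below, the principal Theorem 5.2 gives
$$\|p_{h'}-p_h\|_{L^\infty}\le C\|h'-h\|_{L^q},\qquad \|u_{h'}-u_h\|_{L^s}\le C\gamma^{-1+1/s}\|h'-h\|_{L^q}\quad(2\le s\le\infty)$$
for small $h,h',\gamma$, with $C$ independent of $\gamma$. The first estimate includes $\gamma=0$, where the controls may be bang-bang or singular. It holds for all $q>N/2+1$, the same range as for the uncontrolled heat equation.

Theorem 6.1 shows, for a model problem, that the power $\gamma^{-1+1/s}$ cannot be improved, and that the maximum norm estimates are false for $N\ge8$. The dimensions $4\le N\le7$ remain open.

Eliminating the state leads to the operator $-\partial_t^2+\Delta^2$ (see e.g. [15]), which has no maximum principle. We use instead Maz'ya's method of testing with the solution multiplied by a fundamental solution [12]. The new point is that the required positivity holds for this space-time operator, up to the initial time. We derive it from a form of the inequality of Mayboroda and Maz'ya [11] for $\Delta^2$ in $\mathbb R^3$. Unbounded solutions of certain fourth order elliptic equations in cones of dimension $N\ge8$ were found in [13]. Our counterexample is constructed differently.

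## 2. Preliminaries

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma$, and put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$. We write $\|\cdot\|_s$ for the norm of $L^s(Q)$, and
$$Ay=-\sum_{i,j}D_j(a_{ij}(x)D_iy),\qquad L=\partial_t+A,\qquad L^*=-\partial_t+A .$$
The co-normal derivative is $\partial_\nu$. Fix $q\in(N/2+1,\infty)$, and let $H=L^q(Q)^2$, $H^\infty=L^\infty(Q)^2$. For $\gamma\ge0$ and $h=(h^1,h^2)\in H$ we study the problem

$(\mathrm P_h^\gamma)$  Minimize
$$\mathcal J_h^\gamma(y,u)=\int_Q\Big(\psi(x,t,y)+h^1y+\frac\gamma2u^2\Big)dxdt$$
subject to
$$Ly+a(x,t,y)=u+h^2\ \text{ in }Q,\qquad\partial_\nu y=0\ \text{ on }\Sigma,\qquad y(0)=0,\tag{2.1}$$
$$u\in\mathcal U:=\{u\in L^\infty(Q)\mid m_1\le u\le m_2\}.$$

The arguments $(x,t)$ will usually be omitted. Our assumptions on the data are:

**(A1)** $\Gamma$ is of class $C^{2,\theta}$ for some $\theta\in(0,1]$. The coefficients $a_{ij}=a_{ji}\in C^{1,\theta}(\overline\Omega)$ are uniformly elliptic.

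**(A2)** The functions $a,\psi$ are measurable in $(x,t)$ and of class $C^2$ in $y$, with $D_ya\ge0$. At $y=0$, the functions $a,D_ya,\psi,D_y\psi$ are bounded. The derivatives $D^2_{yy}a$, $D^2_{yy}\psi$ are Hölder continuous on compact subsets of $\overline Q\times\mathbb R$.

**(A3)** $m_1,m_2\in L^\infty(Q)$ and $m_1<m_2$.

Let $W_0^s$ and $W_T^s$ consist of the functions in $W^{2,1}_s(Q)$ with zero co-normal derivative that vanish at $t=0$ and at $t=T$, respectively. With the Hamiltonian
$$\mathcal H=\psi(y)+h^1y+\tfrac\gamma2u^2-p\,(a(y)-u-h^2),$$
a *stationary point* is a triple $(y,u,p)\in W_0^q\times\mathcal U\times W_T^q$ satisfying (2.1) and
$$L^*p+D_ya(y)p=D_y\psi(y)+h^1,\tag{2.2}$$
$$(p+\gamma u)(\tilde u-u)\ge0\quad\text{a.e. in }Q,\ \text{ for all }\tilde u\in\mathcal U.\tag{2.3}$$

We use the following standard facts [5, 8, 17].

**(F1)** For $1<s<\infty$ and $\|c\|_\infty\le M$, the operators $L+c:W_0^s\to L^s(Q)$ and $L^*+c:W_T^s\to L^s(Q)$ are isomorphisms, with inverses bounded uniformly in $c$. Moreover, $\int_Q r\,Lz=\int_Qz\,L^*r$ for $z\in W_0^2$, $r\in W_T^2$.

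**(F2)** $W_q^{2,1}(Q)$ is embedded in a Hölder space on $\overline Q$. If $N\le3$, then $W^{2,1}_{3/2}(Q)\subset L^2(Q)$ and $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H^1(\Omega))\subset L^{10/3}(Q)$.

**(F3)** For $u\in\mathcal U$ and $\|h\|_H\le1$, equations (2.1), (2.2) have unique solutions, uniformly bounded in $W^{2,1}_q(Q)$. These converge uniformly if $u$ converges weakly\* and $h$ converges in $H$. Local minimizers are stationary.

The reference point is taken at $\gamma=0$.

**(A4)** $(y_0,u_0,p_0)$ is a stationary point of $(\mathrm P^0_0)$.

Put $c_0=D_ya(y_0)$ and $\kappa_0=D^2_{yy}\mathcal H(y_0,p_0)=D^2_{yy}\psi(y_0)-p_0D^2_{yy}a(y_0)$.

**(AC₀)** (*Coercivity in the state*) There are $\alpha,\lambda>0$ such that
$$\int_Q\kappa_0z^2\,dxdt\ge\lambda\|z\|_2^2\quad\text{for all }z\in W_0^2\text{ with }Lz+c_0z=0\text{ a.e. on }\{|p_0|>\alpha\}.$$

This is the condition of [1], imposed on a subspace, as in [9], instead of a cone. It holds whenever $\kappa_0>0$ on $\overline Q$. In particular, it holds for linear equations with $\psi=\frac12(y-y_d)^2$. Testing with smooth functions supported in $\{|p_0|<\alpha\}$, we see that **(AC₀)** implies
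$$\kappa_0\ge\lambda\quad\text{on }\{|p_0|<\alpha\}.\tag{2.4}$$

## 3. A weighted inequality for the heat operator

Let $G(x,s)=(4\pi s)^{-N/2}e^{-|x|^2/4s}$ and $L_0^*=-\partial_t-\Delta$. Matrices carry the Frobenius norm. In this section $N=3$.

In the plane, $2|D^2w|^2-(\Delta w)^2$ is nonnegative, a fact behind Miranda's maximum principle [14]. In $\mathbb R^3$ it can be negative, but its Newtonian potential cannot. This is a form of the positivity property in [11], and we include a short proof.

**Lemma 3.1.** *For $w\in C_c^\infty(\mathbb R^3)$ and $\bar x\in\mathbb R^3$,*
$$\int_{\mathbb R^3}\frac{2|D^2w|^2-(\Delta w)^2}{|x-\bar x|}\,dx\ge0 .$$
◊

**Proof.** Take $\bar x=0$ and put $X=D^2w$, $\omega=x/|x|$. The rows of the cofactor matrix $\operatorname{cof}X$ are divergence free, and $D^2|x|=(I-\omega\otimes\omega)/|x|$ in the sense of distributions. Therefore
$$\int\frac{\operatorname{tr}\operatorname{cof}X}{|x|}\,dx=\int\frac{\omega\cdot(\operatorname{cof}X)\omega}{|x|}\,dx.$$
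Since $2\operatorname{tr}\operatorname{cof}X=(\operatorname{tr}X)^2-|X|^2$, the integral in the lemma equals
$$\int\frac{|X|^2-2\,\omega\cdot(\operatorname{cof}X)\omega}{|x|}\,dx .$$
In an orthonormal basis with third vector $\omega$, the numerator is $|X|^2-2(X_{11}X_{22}-X_{12}^2)\ge(X_{11}-X_{22})^2$. □

Fix $t_0\ge0$ and $\varepsilon>0$, and define
$$\tau=|t-t_0|+\varepsilon^2,\qquad\rho=(|x|^2+\tau)^{1/2},\qquad\widetilde G=G(x,\tau),\qquad E=\frac12\int_\tau^\infty G(x,s)\,ds .$$
The heat equation for $G$ gives
$$-\Delta E=\tfrac12\widetilde G,\qquad L_0^*E=\widetilde G\,\mathbf 1_{\{t>t_0\}}.\tag{3.1}$$
We have $|D_x^jG|\le C(|x|^2+s)^{-(3+j)/2}$, and $G\ge C^{-1}s^{-3/2}$ for $s\ge|x|^2$. Hence
$$C^{-1}\rho^{-1}\le E\le C\rho^{-1},\qquad|\nabla E|\le C\rho^{-2},\qquad|D^2E|+|E_t|\le C\rho^{-3}.\tag{3.2}$$
Below, $\iint$ denotes integration over $\mathbb R^3\times(0,\infty)$.

**Proposition 3.2.** *There is an absolute constant $c_*>0$ such that every $w\in W_2^{2,1}(\mathbb R^3\times(0,\infty))$ with bounded support satisfies*
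$$\iint L_0^*w\;L_0^*(wE)\ge\frac12\int_{\mathbb R^3}w(x,t_0)^2G(x,\varepsilon^2)\,dx+c_*\,\mathcal N(w),\tag{3.3}$$
*where*
$$\mathcal N(w)=\iint\Big(\frac{w_t^2+|D^2w|^2}{\rho}+\frac{|\nabla w|^2}{\rho^3}\Big).$$
*No condition is imposed on $w$ at $t=0$.* ◊

**Proof.** By density we may take $w$ smooth. Integration by parts gives
$$B(w,\phi):=\iint L_0^*w\,L_0^*\phi=\iint(w_t\phi_t+\Delta w\,\Delta\phi)+\int_{\{t=0\}}\nabla w\cdot\nabla\phi\,dx .$$
By (3.1), $B(w^2,E)=\int w(x,t_0)^2G(x,\varepsilon^2)\,dx$. So we need a lower bound for
$$\mathcal Q:=B(w,wE)-\tfrac12B(w^2,E)=\iint Ew_t^2+\int_{\{t=0\}}E|\nabla w|^2dx+S,$$
where
$$S=\iint\Big(E(\Delta w)^2+2\Delta w\,\nabla w\cdot\nabla E+\tfrac12\widetilde G|\nabla w|^2\Big).\tag{3.4}$$
Integrate the middle term by parts and use $\nabla w\cdot\nabla\Delta w=\frac12\Delta|\nabla w|^2-|D^2w|^2$. This gives
$$S=\iint\Big(E\big(2|D^2w|^2-(\Delta w)^2\big)+\widetilde G|\nabla w|^2\Big).\tag{3.5}$$
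Denote
$$X_0=\iint\frac{w_t^2}\rho,\qquad X_1=\iint\frac{|\nabla w|^2}{\rho^3},\qquad X_2=\iint\frac{|D^2w|^2}\rho,\qquad Y=\iint\widetilde G|\nabla w|^2.$$
For each $t$, the function $E(\cdot,t)$ is the Newtonian potential of $\frac12\widetilde G(\cdot,t)\ge0$. By Lemma 3.1 and Fubini's theorem, (3.5) yields $S\ge Y$. Thus
$$X_0+Y\le C\mathcal Q.\tag{3.6}$$
The mean of (3.4) and (3.5) is
$$S=\iint\Big(E|D^2w|^2+\Delta w\,\nabla w\cdot\nabla E+\tfrac34\widetilde G|\nabla w|^2\Big),$$
so (3.2) and Young's inequality give
$$X_2\le C(\mathcal Q+X_1).\tag{3.7}$$

It remains to estimate $X_1$. The weight $\widetilde G$ is too small near $t=t_0$, and we compensate by using $w_t$. For $R=2^j\varepsilon$, $j\ge0$, put
$$I_R=(t_0-R^2,t_0+R^2)\cap(0,\infty),\qquad I_R'=(t_0+R^2/4,\,t_0+R^2),$$
and let $\|\cdot\|$ be the $L^2$ norm on the ball $B_R=\{|x|<R\}$. For each $\delta>0$ we have the interpolation inequality
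$$\|\nabla\phi\|^2\le\delta R^2\|D^2\phi\|^2+C_\delta R^{-2}\|\phi\|^2.$$
Apply it to $\phi=w(t)-w(t')$, where $t\in I_R$ and $t'\in I_R'$, noting that $\|\phi\|^2\le2R^2\int_{I_R}\|w_t\|^2$. Integrating in $t$ and averaging in $t'$, we get
$$\int_{I_R}\|\nabla w\|^2\le C\int_{I_R'}\|\nabla w\|^2+C\delta R^2\int_{I_R}\|D^2w\|^2+C_\delta R^2\int_{I_R}\|w_t\|^2 .$$

Multiply by $R^{-3}$ and sum over $R$. For $k=1,3$, the sum $\sum_RR^{-k}\mathbf 1_{B_R\times I_R}$ is comparable to $\rho^{-k}$. The intervals $I_R'$ are disjoint, and $R^{-3}\le C\widetilde G$ on $B_R\times I_R'$. Hence
$$X_1\le C\delta X_2+C_\delta(X_0+Y).$$
For small $\delta$, this and (3.6), (3.7) give $X_0+X_1+X_2\le C\mathcal Q$. □

## 4. A uniform estimate for accessory problems

The B-differentials of [9] solve linear-quadratic accessory problems. For $(\mathrm P^\gamma_h)$, their optimality systems imply relations of the form
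$$Lz+cz=v+g^2,\qquad L^*r+cr=\kappa z+g^1,\qquad vr\le-\gamma v^2.\tag{4.1}$$
Differences of stationary points satisfy such relations too. The next theorem uses only the sign of $vr$, so its constant involves neither $\gamma$ nor the active sets.

**Theorem 4.1.** *Let $N\in\{2,3\}$, $q>N/2+1$, and let **(A1)** hold. Suppose that $\|c\|_\infty\le M$, $\kappa\ge1/M$ and $\|\kappa\|_{C^{0,\vartheta}(\overline Q)}\le M$, where $\vartheta\in(0,1]$. Let $z\in W_0^2$ and $r\in W_T^2\cap C(\overline Q)$ satisfy*
$$L^*r+cr=\kappa z+\eta,\qquad r\,(Lz+cz)\le f\,|r|\quad\text{a.e. in }Q,$$
*with $\eta\in L^q(Q)$ and $0\le f\in L^2(Q)$. Then*
$$\|r\|_\infty\le C\big(\|\eta\|_q+\|f\|_2\big),$$
*where $C$ depends only on $\Omega,T,A,q,M,\vartheta$.* ◊

**Proof.** Put $D=\|\eta\|_q+\|f\|_2$ and $m=\|r\|_\infty=|r(x_0,t_0)|$, where $(x_0,t_0)\in\overline Q$.

*Step 1: elimination of $z$.* If $0\le\phi\in W^{2,1}_\infty(Q)$ and $\partial_\nu\phi=0$, then $r\phi\in W_T^2$. By **(F1)**,
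$$\int_Q\kappa^{-1}(L^*r+cr-\eta)\,(L^*+c)(r\phi)=\int_Q(Lz+cz)\,r\phi\le\int_Qf|r|\phi.\tag{4.2}$$
The choice $\phi=1$, together with **(F1)**, gives
$$\|r\|_{W_2^{2,1}(Q)}\le CD.\tag{4.3}$$

*Step 2: removal of the boundaries.* For $t>T$, extend $r,\eta,f,c$ by zero and $\kappa$ by $\kappa(\cdot,T)$. Since $r(T)=0$, the function $r$ remains continuous and in $W_2^{2,1}$.

Near a point of $\Gamma$, let $Z(\xi')$ be a $C^2$ parametrization of $\Gamma$, and let $e=-((a_{ij})\nu)\circ Z$ be the inward co-normal field, which is of class $C^1$. With a mollifier $\omega$ on $\mathbb R^{N-1}$, put
$$\Psi(\xi',\xi_N)=Z(\xi')+\xi_N\int e(\xi'-\xi_N\sigma)\,\omega(\sigma)\,d\sigma .$$
This map is of class $C^2$, since one derivative can be moved onto $\omega$. It is a local diffeomorphism with $D_N\Psi(\xi',0)=e(\xi')$. In the coordinates $\xi$ we have $\partial_\nu=-D_N$, and $L^*+c$ becomes
$$\mathcal M=-\partial_t-\sum b_{ij}D_iD_j+\sum b_iD_i+c .$$
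Here $b_{ij}=b_{ji}\in C^1$, the $b_i$ are bounded, and $b_{iN}=0$ on $\{\xi_N=0\}$ for $i<N$.

Extend $b_N$ and $b_{iN}=b_{Ni}$, $i<N$, as odd functions of $\xi_N$. Extend the other coefficients, the Jacobian $J=|\det D\Psi|$, and $r,\eta,f,\kappa$ as even functions. The $b_{ij}$ remain Lipschitz and uniformly elliptic. Also $r$ remains in $W_2^{2,1}$, because $D_Nr=0$ on $\{\xi_N=0\}$. With $k=J/\kappa$, (4.2) gives
$$\iint k\,(\mathcal Mr-\eta)\,\mathcal M(r\phi)\le Cm\iint f\phi\tag{4.4}$$
for *all* $0\le\phi\in W^{2,1}_\infty$ with spatial support in the doubled chart, the integrals being taken over that chart and $t>0$. Indeed, the even part of $\phi$ is admissible in (4.2), and the odd part contributes zero to both sides.

In interior charts (4.4) is immediate. Take a finite cover of $\overline\Omega$ by charts, and make an affine change of variables in a chart containing $x_0$. We may then assume that $x_0=0$, $b_{ij}(0)=\delta_{ij}$, and that (4.4) holds in $\{|x|<d_0\}$. The radius $d_0$ and all bounds are independent of $x_0$.

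If $N=2$, add a variable $x_3$ on which the data do not depend, and replace $\mathcal M$ by $\mathcal M-D_3^2$. Then (4.4) persists for $\phi$ with bounded support, since the additional term integrates to zero in $x_3$. So from now on $x\in\mathbb R^3$.

*Step 3: the test function.* Let $\varepsilon\le d\le\min\{d_0,1/2\}$. Choose a smooth $\chi$, independent of $\varepsilon$, with $0\le\chi\le1$, supported in $\{|x|<d,\ |t-t_0|<d^2\}$ and equal to $1$ on $\{|x|<d/2,\ |t-t_0|<d^2/4\}$. Put $w=\chi r$ and $\phi=\chi^2E$. On the support of $\chi$ we have $\rho\le2d\le1$.

The function $\rho^{-j}$ is integrable over $\{\rho\le1\}$, uniformly in $\varepsilon$, if $j<5$. Hölder's inequality therefore gives, with integrals over the support of $\chi$,
$$\iint\rho^{-1}f\le CD,\qquad\iint\rho^{-3}|\eta|\le CD,\qquad\iint\rho^{-1}\eta^2\le CD^2.\tag{4.5}$$
For $N=3$ this uses $q>5/2$. For $N=2$, integrate first in $x_3$. The weights $\rho^{-3}$ and $\rho^{-1}$ are then replaced by $C\hat\rho^{-2}$ and $C(1+|\log\hat\rho|)$, where $\hat\rho^2=x_1^2+x_2^2+|t-t_0|$, and $q>2$ suffices.

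Derivatives of $\chi$ occur only where $\rho\ge d/2$. By (3.2) and (4.3), the terms of (4.4) containing them are bounded by $C_dD^2$. Hence
$$\iint k\,(\mathcal Mw-\chi\eta)\,\mathcal M(wE)\le CDm+C_dD^2.\tag{4.6}$$

*Step 4: freezing the coefficients.* Put
$$F=|w_t|+|D^2w|+\rho^{-1}|\nabla w|+\rho^{-2}|w|,\qquad k_0=k(0,t_0)\ge C^{-1}.$$
Then $|\mathcal Mw|+|L_0^*w|\le CF$ and $|(\mathcal M-L_0^*)w|\le C\rho F$. By (3.2), the same bounds hold for $wE$ with $\rho^{-1}F$ in place of $F$. Since $|k-k_0|\le C\rho^\vartheta$,
$$\iint\big|k\,\mathcal Mw\,\mathcal M(wE)-k_0L_0^*w\,L_0^*(wE)\big|\le C\iint\rho^{\vartheta-1}F^2\le Cd^\vartheta\big(\mathcal N(w)+m^2\big).$$
Here we used $\iint_{\{\rho\le2d\}}\rho^{\vartheta-5}\le Cd^\vartheta$. By (4.5),
$$\iint|k\chi\eta\,\mathcal M(wE)|\le CD\big(\mathcal N(w)^{1/2}+m\big).$$
Inserting these two estimates and (3.3) in (4.6), we obtain
$$\frac12\int w(x,t_0)^2G(x,\varepsilon^2)\,dx+c_*\mathcal N(w)\le C_1d^\vartheta\big(\mathcal N(w)+m^2\big)+CD\big(\mathcal N(w)^{1/2}+m\big)+C_dD^2,$$
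where $C_1$ is independent of $d$ and no constant depends on $\varepsilon$.

Fix $d$ so that $C_1d^\vartheta\le\min\{c_*/2,1/4\}$. The quantity $\mathcal N(w)$ is finite because $\varepsilon>0$, so it can be absorbed. As $\varepsilon\to0$, the first term tends to $m^2/2$. Thus $m^2/4\le C(Dm+D^2)$, and $m\le CD$. □

## 5. Sensitivity of the solutions to nonlinear problems

We first check that **(AC₀)** is stable under perturbations.

**Lemma 5.1.** *Let $N\le3$ and let **(A1)**–**(A4)**, **(AC₀)** hold. There are $\delta\in(0,\lambda/2]$ and $C$ with the following property. Suppose that $\|c-c_0\|_\infty,\|\kappa-\kappa_0\|_\infty\le\delta$, $z\in W_0^2$ and $Lz+cz=v+f$, where $v,f\in L^2(Q)$ and $v=0$ on $\{|p_0|>\alpha\}$. Then*
$$\int_Q\kappa z^2\ge\frac\lambda2\|z\|_2^2-C\|f\|_{3/2}^2 .$$
◊

**Proof.** Let $\tilde z\in W_0^2$ solve $L\tilde z+c_0\tilde z=v$. By **(F1)** and **(F2)**, $\|z-\tilde z\|_2\le C(\delta\|z\|_2+\|f\|_{3/2})$. Since $\int_Q(\kappa_0-\lambda)\tilde z^2\ge0$,
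$$\int_Q(\kappa-\lambda)z^2\ge-\delta\|z\|_2^2-C\|z-\tilde z\|_2\big(\|z\|_2+\|z-\tilde z\|_2\big).$$
For small $\delta$, Young's inequality gives the claim. □

We can now prove the principal result.

**Theorem 5.2.** *Let $N\in\{2,3\}$ and let **(A1)**–**(A4)**, **(AC₀)** hold. There are $\sigma_1,\sigma_2,C>0$, independent of $\gamma$, such that the following holds for all $\gamma\in[0,\sigma_1]$ and $\|h\|_H,\|h'\|_H<\sigma_1$.*

**(i)** *Problem $(\mathrm P_h^\gamma)$ has exactly one stationary point $(y_h,u_h,p_h)$ with $\|y_h-y_0\|_\infty<\sigma_2$. The pair $(y_h,u_h)$ is the unique minimizer among the feasible pairs with $\|y-y_0\|_\infty\le\sigma_2$.*

**(ii)** *We have*
$$\|y_{h'}-y_h\|_2+\|p_{h'}-p_h\|_\infty\le C\|h'-h\|_H\tag{5.1}$$
*and, if $\gamma>0$,*
$$\|u_{h'}-u_h\|_s\le C\gamma^{-1+1/s}\|h'-h\|_H,\qquad2\le s\le\infty.\tag{5.2}$$

**(iii)** *If $\gamma>0$, the restriction of $h\mapsto(y_h,u_h,p_h)$ to $H^\infty$ is B-differentiable into $L^s(Q)^3$, $s<\infty$. Its B-differential $(z_g,v_g,r_g)$ in a direction $g\in H^\infty$ satisfies*
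$$\|z_g\|_2+\|r_g\|_\infty+\gamma^{1-1/s}\|v_g\|_s\le C\|g\|_H,\qquad2\le s\le\infty.\tag{5.3}$$
◊

**Proof.** We choose $\sigma_2\le1$ small, and then $\sigma_1\le\sigma_2$. Call a feasible pair or a stationary point *near* if $\|y-y_0\|_\infty\le\sigma_2$.

If $\gamma,\|h\|_H\le\sigma_2$, then by (2.2) a near stationary point satisfies $\|p-p_0\|_\infty\le C\sigma_2$. For small $\sigma_2$ we obtain, using (2.3),
$$|p+\gamma u-p_0|\le\alpha/4\ \text{ in }Q,\qquad u=u_0\ \text{ on }\{|p_0|>\alpha/4\}.\tag{5.4}$$
The coefficients $c,\kappa$ below are averages of $D_ya$ and $D^2_{yy}\mathcal H$ at points within $C\sigma_2$ of $(y_0,p_0)$. So Lemma 5.1 applies to them if $\sigma_2$ is small.

*Step 1: optimality and uniqueness.* This step is of a familiar kind, cf. [1, 3]. Let $(y,u,p)$ be a near stationary point, and let $(y+z,u+v)$ be a near feasible pair for the same problem. Then $Lz+cz=v$, and Taylor's formula with (2.2) gives
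$$\mathcal J_h^\gamma(y+z,u+v)-\mathcal J_h^\gamma(y,u)=\int_Q\Big((p+\gamma u)v+\frac\gamma2v^2+\frac12\kappa z^2\Big),\tag{5.5}$$
where
$$c=\int_0^1D_ya(y+\tau z)\,d\tau,\qquad\kappa=2\int_0^1(1-\tau)D^2_{yy}\mathcal H(y+\tau z,p)\,d\tau .$$
Put $f=v\mathbf 1_{\{|p_0|>\alpha\}}$. By (2.3), (5.4) and **(F3)**,
$$\frac\alpha2\|f\|_1\le\int_Q(p+\gamma u)v=\int_Qz(L^*p+cp)+\gamma\int_Quv\le C\sigma_2 .$$
As $|f|\le m_2-m_1$, it follows that $\|f\|_{3/2}^2\le C\|f\|_1^{4/3}\le C\sigma_2^{1/3}\|f\|_1$. By Lemma 5.1, the increment (5.5) is at least $\frac\lambda4\|z\|_2^2$ for small $\sigma_2$. Hence $(y,u)$ is the unique near minimizer, and there is at most one near stationary point. Now fix $\sigma_2$.

*Step 2: existence.* For small $h$, the controls of near feasible pairs form a weakly\* compact set containing $u_0$. By **(F3)**, a near minimizer exists. Along any sequence $(\gamma,h)\to(0,0)$, a limit point of such minimizers is near and has $\mathcal J_0^0$-cost at most $\mathcal J_0^0(y_0,u_0)$. By Step 1 it equals $(y_0,u_0)$.

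So the minimizing states tend to $y_0$ uniformly. For small $\sigma_1$ they satisfy $\|y-y_0\|_\infty<\sigma_2$, and the minimizers are stationary. This proves (i).

*Step 3: the $L^2$ estimate.* Put $g=h'-h$ and $(z,v,r)=(y_{h'}-y_h,\,u_{h'}-u_h,\,p_{h'}-p_h)$. From (2.1)–(2.3) we obtain (4.1), with
$$c=\int_0^1D_ya(y_h+\tau z)\,d\tau,\qquad\kappa=\int_0^1D^2_{yy}\mathcal H(y_h+\tau z,\,p_h+\tau r)\,d\tau .$$
By (5.4), $v=0$ on $\{|p_0|>\alpha/4\}$. By **(F1)**,
$$\int_Q\kappa z^2+\gamma\|v\|_2^2\le\int_Q(g^2r-g^1z),\qquad\|r\|_2\le C(\|z\|_2+\|g^1\|_2).$$
Lemma 5.1 now gives
$$\|z\|_2+\gamma^{1/2}\|v\|_2\le C\|g\|_H.\tag{5.6}$$

*Step 4: the maximum norm.* The coefficient $\kappa$ need not be positive, so we put $\tilde\kappa=\max\{\kappa,\lambda/2\}$. By **(A2)**, **(F2)** and **(F3)**, $\tilde\kappa$ is bounded in a Hölder space, uniformly in $\gamma,h,h'$. By (2.4), $\tilde\kappa=\kappa$ on $\{|p_0|<\alpha\}$.

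Fix $\zeta\in C^\infty(\overline Q)$ with $\zeta=0$ on $\{|p_0|\le\alpha/4\}$ and $\zeta=1$ on $\{|p_0|\ge\alpha\}$. Then $\zeta v=0$. Testing the equation for $z$ with $\zeta^2z$, and using **(F2)** and (5.6), we get
$$\|\zeta z\|_{10/3}\le C(\|z\|_2+\|g^2\|_2)\le C\|g\|_H .$$
Moreover,
$$L^*r+cr=\tilde\kappa z+\eta,\qquad\eta=g^1+(\kappa-\tilde\kappa)\zeta z,\qquad r(Lz+cz)\le|g^2||r| .$$
Theorem 4.1, with the exponent $\min\{q,10/3\}>N/2+1$, yields $\|r\|_\infty\le C\|g\|_H$. This proves (5.1).

If $\gamma>0$, then $|v|\le|r|/\gamma$ by (4.1). Together with (5.6) and $\|v\|_s\le\|v\|_2^{2/s}\|v\|_\infty^{1-2/s}$, this gives (5.2).

*Step 5: differentiability.* Let $\gamma>0$ and $h\in H^\infty$. We may continue $a$ affinely in $y$ outside a large interval, so that $D_ya$ is bounded, as required in [9].

Theorem 5.1 of [9] provides a local branch of stationary points, Lipschitz in $L^\infty$ and B-differentiable in $L^s$, $s<\infty$. Its coercivity hypothesis is that the Hessian of the Lagrangian be $L^2$-coercive in $v$ on those solutions of the linearized state equation for which $v$ vanishes wherever $|D_u\mathcal H|$ exceeds some positive threshold.

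Take the threshold $\alpha/2$. By (5.4), such $v$ vanish on $\{|p_0|>\alpha\}$. Lemma 5.1 with $f=0$ then gives
$$\int_Q\big(D^2_{yy}\mathcal H(y_h,p_h)z^2+\gamma v^2\big)\ge\gamma\|v\|_2^2 .$$
So the hypothesis holds, with coercivity constant $\gamma$. By (i), the branch coincides locally with ours. Passing to the limit in the difference quotients in (5.1) and (5.2), we obtain (5.3). □

Estimate (5.1) localizes the switching of the constraints, uniformly in $\gamma$.

**Corollary 5.3.** *In the setting of Theorem 5.2, including $\gamma=0$, we have $u_{h'}=u_h$ a.e. on the set where $|p_h+\gamma u_h|>C\|h'-h\|_H$.* ◊

**Proof.** Use (2.3) for $h$ and for $h'$. In the notation of Step 3,
$$|p_h+\gamma u_h|\,|v|=(p_h+\gamma u_h)v\le-(r+\gamma v)v\le|r||v|.$$
Now apply (5.1). □

## 6. Lower bounds for the differentials

In this section $N\ge2$ is arbitrary and $\Omega$ is any domain satisfying **(A1)**. We consider the model problem

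$(\mathrm M_h^\gamma)$  Minimize $\displaystyle\int_Q\Big(\frac12y^2+hy+\frac\gamma2u^2\Big)dxdt$ subject to $y\in W_0^2$, $\ y_t-\Delta y=u$, $\ 0\le u\le1$.

Assumptions **(A1)**–**(A4)** and **(AC₀)** hold, with $y_0=u_0=p_0=0$ and $\kappa_0=1$. For $\gamma>0$ and $h\in L^\infty(Q)$ the solution $u_h$ is unique, and by [9] it is B-differentiable in $L^s$, $s<\infty$. Fix any $\sigma>0$ and put
$$\ell_s(\gamma)=\sup\big\{\|D_hu_h\,g\|_s\ \big|\ \|h\|_\infty<\sigma,\ \|g\|_\infty\le1\big\},\qquad2\le s\le\infty .$$

**Theorem 6.1.** *For $(\mathrm M_h^\gamma)$ the following hold for all sufficiently small $\gamma>0$, with constants $c>0$ independent of $\gamma$.*

**(i)** *For every $N\ge2$ and $s\in[2,\infty]$, we have $\ell_s(\gamma)\ge c\,\gamma^{-1+1/s}$. Thus the power of $\gamma$ in (5.2) and (5.3) is optimal.*

**(ii)** *If $N\ge8$, there is $\beta>0$ such that $\ell_\infty(\gamma)\ge c\,\gamma^{-1-\beta}$. The Lipschitz constant of $h\mapsto p_h$, from the ball $\{\|h\|_\infty<\sigma\}$ into $C(\overline Q)$, is then at least $c\,\gamma^{-\beta}$.* ◊

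We need two lemmas. The first shows that finely dispersed inactive sets act as an arbitrary potential between $0$ and $1/\gamma$. Write $P=LL^*=-\partial_t^2+\Delta^2$.

**Lemma 6.2.** *Let $r,V\in C_c^\infty(Q)$, $0\le V\le1/\gamma$ and $F=Pr+Vr$. Then, for $2\le s<\infty$,*
$$\gamma^{-1+1/s}\Big(\int_QV|r|^s\Big)^{1/s}\le T\|F\|_\infty\,\ell_s(\gamma),\qquad\gamma^{-1}\sup_{\{V>0\}}|r|\le T\|F\|_\infty\,\ell_\infty(\gamma).$$
◊

**Proof.** Let $g\in W_0^2$ solve $Lg=F$. The maximum principle gives $\|g\|_\infty\le T\|F\|_\infty$. With $z=L^*r-g\in W_0^2$ we have
$$Lz=-Vr,\qquad L^*r=z+g.\tag{6.1}$$
This system has only one solution in $W_0^2\times W_T^2$, because its solutions satisfy
$$\|z\|_2^2+\int_QVr^2=-\int_Qgz.\tag{6.2}$$

Choose finite unions of open cubes $O_k\Subset Q$ with $\mathbf 1_{O_k}\to\gamma V$ weakly\* in $L^\infty(Q)$. Take $\phi_k\in C^\infty(\overline Q)$ positive on $O_k$, negative on $Q\setminus\overline{O_k}$, and equal to a positive multiple of $t-T$ near $\partial Q$. Put
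$$u=\max\{\phi_k,0\},\qquad p=-\gamma\phi_k,\qquad h_k=L^*p-y,$$
where $y$ is the state of $u$. After multiplying $\phi_k$ by a small constant, we have $u<1$ and $\|h_k\|_\infty<\sigma$.

Then $(y,u,p)$ is stationary, hence optimal, for $(\mathrm M^\gamma_{h_k})$. The constraints are inactive on $O_k$, and $p+\gamma u>0$ a.e. outside $O_k$. By Theorem 5.1 of [9], $v_k=D_hu_{h_k}g$ minimizes $\int_Q(\frac12z^2+gz+\frac\gamma2v^2)$ subject to $z\in W^2_0$, $Lz=v$ and $v=0$ outside $O_k$. That is,
$$v_k=-\gamma^{-1}\mathbf 1_{O_k}r_k,\qquad Lz_k=v_k,\qquad L^*r_k=z_k+g .$$

By the analogue of (6.2) and **(F1)**, the pairs $(z_k,r_k)$ are bounded in $W_0^2\times W_T^2$, hence precompact in $L^2(Q)^2$. Every limit point solves (6.1), so $r_k\to r$ in $L^2(Q)$. Then $\min\{|r_k|,\|r\|_\infty\}^s\to|r|^s$ in $L^1(Q)$, and
$$\liminf_k\|v_k\|_s^s\ge\gamma^{1-s}\int_QV|r|^s .$$
This proves the first inequality. The second follows on letting $s\to\infty$, since $\ell_s\le(\operatorname{meas}Q)^{1/s}\ell_\infty$. □

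For $N\ge3$ put
$$K(x,t)=\frac12\int_{|t|}^\infty G(x,s)\,ds,\qquad\varrho=(|x|^2+|t|)^{1/2}.$$
As in (3.1), $L^*K=G\,\mathbf 1_{\{t>0\}}$, so $K$ is a fundamental solution of $P$. It is smooth outside the origin, and $0\le K\le C\varrho^{2-N}$.

In Maz'ya's theory [12], weighted positivity forces capacitary potentials to stay below $2$. The next lemma gives a potential of $P$ that exceeds this bound.

**Lemma 6.3.** *If $N\ge8$, there is $0\le\mu\in C_c^\infty(\mathbb R^{N+1})$ such that $U=K*\mu$ satisfies $U<1$ on $\operatorname{supp}\mu$ and $U(0)>2$.* ◊

**Proof.** Let $\mu_*$ be the product of the normalized surface measure on $\{|x|=1\}$ and Lebesgue measure on $[-R,R]$. Its potential $U_*=K*\mu_*$ is continuous, because parabolic balls of radius $\delta$ have $\mu_*$-measure $O(\delta^{N+1})$.

Fix a unit vector $e$. Let $k_0(t)=K(e,t)$, and let $k_1(t)$ be the mean of $K(e-\omega,t)$ over $|\omega|=1$. Both functions are even and decrease in $|t|$. Hence
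$$U_*(0)=\int_{-R}^Rk_0\,dt,\qquad\max_{\operatorname{supp}\mu_*}U_*=\int_{-R}^Rk_1\,dt .$$

By scaling, $\int_{\mathbb R}K(x,t)\,dt=b|x|^{4-N}$ with $b>0$. By Newton's theorem, the mean of $|x-\omega|^{4-N}$ over $|\omega|=1$ has Laplacian $2(4-N)$ in the unit ball. So this mean equals $1-\frac{N-4}N|x|^2$ for $|x|\le1$. Thus $\int_{\mathbb R}k_0=b$ and $\int_{\mathbb R}k_1=4b/N$, and
$$U_*(0)-2\max_{\operatorname{supp}\mu_*}U_*=b\Big(1-\frac8N\Big)+\int_{|t|>R}(2k_1-k_0)\,dt .$$
The first term is nonnegative for $N\ge8$. The second is positive for large $R$, since $k_1(t)/k_0(t)\to1$ as $|t|\to\infty$.

By continuity of $U_*$, the strict inequality survives a slight mollification of $\mu_*$. Multiplication by a suitable constant then gives $\mu$. □

**Proof of Theorem 6.1.** For (i), apply Lemma 6.2 to fixed $r$ and $V\ge0$ with $Vr\not\equiv0$.

For (ii), we superpose copies of $U$ on widely separated scales. Translate $Q$ so that the origin is an interior point, and choose $d$ with $\{\varrho\le3d\}\subset Q$. After a parabolic rescaling of $U$, we may assume that $\operatorname{supp}\mu\subset\{0<\varrho<d\}$. Put $\Lambda=U(0)-1>1$, and choose $b_0>0$ with $1-U\ge2b_0$ on $\operatorname{supp}\mu$. For $0<\delta\le1/(2\Lambda)$ define
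$$U_j(x,t)=U(\delta^{-j}x,\delta^{-2j}t),\qquad\mu_j=PU_j=\delta^{-4j}\mu(\delta^{-j}x,\delta^{-2j}t),\qquad R_n=1-\sum_{j=0}^n(-\Lambda)^jU_j .$$

We have $|U-U(0)|\le C\varrho$ and $|U|\le C/\varrho$, and $\varrho$ is comparable to $\delta^j$ on $\operatorname{supp}\mu_j$. So on that set
$$|U_i-U(0)|\le C\delta^{j-i}\quad(i<j),\qquad|U_i|\le C\delta^{i-j}\quad(i>j),$$
with $C$ independent of $\delta$. Since $1-U(0)\sum_{i<j}(-\Lambda)^i=(-\Lambda)^j$, it follows that
$$\big|(-\Lambda)^{-j}R_n-(1-U_j)\big|\le C\sum_{i\ne j}\Lambda^{i-j}\delta^{|i-j|}\le4C\Lambda\delta\quad\text{on }\operatorname{supp}\mu_j,\quad j\le n.$$
Fix $\delta$ so small that $4C\Lambda\delta\le b_0$. Then $(-\Lambda)^{-j}R_n\ge b_0$ on $\operatorname{supp}\mu_j$. Hence
$$V_n=\sum_{j=0}^n\frac{(-\Lambda)^j\mu_j}{R_n},$$
with each term set to zero outside $\operatorname{supp}\mu_j$, belongs to $C_c^\infty(Q)$. It satisfies
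$$0\le V_n\le C_0\delta^{-4n},\qquad PR_n+V_nR_n=0,\qquad\sup_{\{V_n>0\}}|R_n|\ge b_0\Lambda^n .$$

Take $\chi\in C_c^\infty(Q)$ equal to $1$ on $\{\varrho\le2d\}$, and put $r=\chi R_n$. Then $F=Pr+V_nr$ vanishes where $\varrho<2d$. On $Q\cap\{\varrho\ge2d\}$ we have $V_n=0$, and each derivative of $U_j=K*\mu_j$ is bounded by
$$C\|\mu_j\|_{L^1}=C\delta^{(N-2)j}\|\mu\|_{L^1}.$$
Since $\Lambda\delta\le1/2$, we conclude that $\|F\|_\infty\le C$, independently of $n$.

Let $n$ be the largest integer with $C_0\delta^{-4n}\le1/\gamma$. Lemma 6.2 gives
$$\ell_\infty(\gamma)\ge c\,\gamma^{-1}\Lambda^n\ge c'\gamma^{-1-\beta},\qquad\beta=\frac{\log\Lambda}{4\log(1/\delta)} .$$
Finally, $\gamma|u_{h'}-u_h|\le|p_{h'}-p_h|$ by (2.3). So the Lipschitz constant of $h\mapsto p_h$ is at least $\gamma\,\ell_\infty(\gamma)$. □

**Remark 6.4.** The range of $q$ in (5.1) is also optimal. If $h\ge0$, the solution of $(\mathrm M_h^\gamma)$ is $y=u=0$, with $L^*p=h$. So (5.1) contains the $L^q\to L^\infty$ estimate for the heat equation, which is false for $q\le N/2+1$. ◊

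**Remark 6.5.** Theorem 5.2 bounds the differentials and the Lipschitz constants. It does not assert that the remainder in Definition 1.1 is uniform in $\gamma$. Nor does it cover boundary perturbations, or cost perturbations linear in $u$, both of which are allowed in [9] for fixed $\gamma$. ◊
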